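# GENERIC $\mathcal{VU}$ THEORY FOR RANDOMLY PERTURBED BUNDLE AND SUBGRADIENT METHODS ON LOWER-$\mathcal C^2$ FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonconvex bundle methods are usually shown to find stationary points. Finer conclusions for nonsmooth algorithms, such as avoidance of saddle points and asymptotic normality, have relied on a smooth active manifold. Such manifolds exist generically for semialgebraic functions, but not for lower-$\mathcal C^2$ functions. We show that the manifold is unnecessary. Let $f$ be any lower-$\mathcal C^2$ function on $\mathbb R^N$. Consider the stochastic subgradient method, or a safeguarded and randomly perturbed redistributed bundle method, with stepsizes of order $k^{-\gamma}$, $0<\gamma<1$, and bounded nondegenerate noise. For almost every linear perturbation of $f$, bounded iterates converge almost surely to a local minimizer with quadratic growth. If subgradients are collected within a bounded multiple of the stepsize and the noise covariance is continuous, the normalized error is asymptotically Gaussian on a $\mathcal U$-subspace, with covariance determined by a $\mathcal U$-Hessian. The main tool is an almost everywhere differentiation theorem for aggregate subgradients.

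**Key words.** nonconvex optimization, bundle method, stochastic subgradient method, lower-$\mathcal C^2$, $\mathcal{VU}$ decomposition, saddle point, asymptotic normality

**AMS subject classifications.** Primary, 90C26, 49J52; Secondary, 62L20, 65K10, 26B25

## 1. Introduction.

We study the problems

$$\min_{x\in\mathbb R^N} f_v(x):=f(x)-\langle v,x\rangle ,$$

where $f$ is lower-$\mathcal C^2$ and the *tilt* $v$ lies outside a Lebesgue null set depending only on $f$.

The redistributed bundle method of Hare and Sagastizábal [16] models a local convexification of the objective, with a parameter estimated from linearization errors. Its analysis yields stationary points when that parameter exceeds an ideal threshold. The authors of [16] suggested that adding a diminishing random vector to each candidate should either raise the parameter above the threshold or lead to a local minimum. They also proposed nonconvex $\mathcal{VU}$ theory [18], [22] as the framework for further developments. Later work removed the threshold condition through a safeguard [17] and established rates and complexity bounds [1], [20], [21]. These results concern first-order stationarity. Approximate second-order conditions in an averaged sense are studied in [14].

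For smooth problems, noise is known to prevent convergence to unstable points [3], [23]. The nonsmooth theory starts from an *active manifold* [19], along which the objective is smooth and across which it is sharp. Semialgebraic functions have such manifolds for almost every tilt [9]. On this basis, Davis and Drusvyatskiy [6] treated proximal methods. Bianchi, Hachem, and Schechtman [2] and Davis, Drusvyatskiy, and Jiang [7] proved generic convergence of stochastic subgradient methods to local minimizers for semialgebraic or definable objectives. The asymptotic normality theorems of [8], [11] also use an active manifold. These are the works closest to ours.

A general lower-$\mathcal C^2$ function need not be definable, and it may have no $\mathcal C^2$ active manifold for almost every tilt (Example 1). We prove that both kinds of conclusion nevertheless hold on the whole class. With stepsizes $\alpha_k$ of order $k^{-\gamma}$, $0<\gamma<1$, and bounded nondegenerate noise, the following is true for almost every tilt.

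- Bounded iterates converge almost surely to a local minimizer with quadratic growth (Theorem 2). Model errors of order $\alpha_k$ are allowed, even if they are chosen after the noise is seen. The convexification parameter need never reach its ideal threshold.
- If subgradients are collected within $O(\alpha_k)$ of the iterate and the noise covariance is continuous, then $(x_k-\bar x)/\sqrt{\alpha_k}$ has a Gaussian limit whose support is the $\mathcal U$-space at the limit point $\bar x$ (Theorem 3). To our knowledge, this is new even for convex functions.

Without a manifold there is no smooth problem onto which the iterates can be projected. Near a saddle point we instead steer the iterates by a change of probability measure. Near a minimizer we show that suitable *averages* of subgradients obey a linear law, although individual subgradients need not (Theorem 1).

The works [2], [7], [8] cover situations that ours does not, including unbounded noise, some objectives that are not lower-$\mathcal C^2$, and averaged iterates. Our bundle method also differs from that of [16]: it uses the safeguard of [17], an increasing prox-parameter, and no descent test.

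Section 2 introduces the generic $\mathcal{VU}$ decomposition, and section 3 proves the differentiation theorem. Section 4 describes the algorithms, whose convergence is analyzed in section 5. Section 6 lists some remaining questions.

## 2. Background, assumptions, and notation.

We follow [25] for variational analysis. A point $x$ is *stationary* for $f_v$ if $v\in\partial f(x)$. The closed ball of radius $D$ about the origin is $\mathbb B_D$, and $\Pi_{\mathcal U}$ is the orthogonal projection onto a subspace $\mathcal U$. Our only assumption on the objective is the following:

$$\boxed{f:\mathbb R^N\to\mathbb R\text{ is lower-}\mathcal C^2.}$$

For each integer $D\ge1$, fix $\rho\ge0$ such that $f+\frac\rho2|\cdot|^2$ is convex on $\mathbb B_{D+3}$ [25, Thm. 10.33]. Fix also a finite convex function $G_0$ on $\mathbb R^N$ agreeing with it on $\mathbb B_{D+2}$. For each integer $R\ge\rho+1$, put

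$$G:=G_0+\tfrac{R-\rho}{2}|\cdot|^2,\qquad \Phi:=G^*. \tag{1}$$

Thus $G=f+\frac R2|\cdot|^2$ on $\mathbb B_{D+2}$, and $G$ is $1$-strongly convex. The gradient $\nabla\Phi$ is Lipschitz with constant $1/(R-\rho)\le1$, and $p\in\partial G(x)$ if and only if $x=\nabla\Phi(p)$. By Rademacher's theorem, for almost every $p$ the derivative $B(p)$ of $\nabla\Phi$ exists, is symmetric, and satisfies $0\preceq B(p)\preceq I$.

We use three further known facts.

- **(F1)** A Lipschitz map $\mathbb R^N\to\mathbb R^N$ sends null sets to null sets. The image of the set where its derivative exists and is singular is also null [12, Ch. 3].
- **(F2)** For almost every $p$, the point $p$ lies in the relative interior of $\partial G(\nabla\Phi(p))$. This consequence of a theorem of Larman is proved in [10].
- **(F3)** Suppose the increments of a martingale difference array tend to zero uniformly, and the row sums of their conditional covariances tend in probability to a constant matrix $\Sigma$. Then the row sums converge in law to $\mathcal N(0,\Sigma)$ [15, Ch. 3].

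The next result combines (F1) with the parametrization of subdifferential graphs used in [24].

**PROPOSITION 1.** *Assign a null set $Z_G$ to each of the countably many functions $G$ in (1). For almost every $v$, every stationary point $\bar x$ of $f_v$ has the following properties.*

(a) *Whenever $|\bar x|\le D$, the point $\bar p:=v+R\bar x$ is outside $Z_G$, the symmetric matrix $B=B(\bar p)$ exists, and $I-RB$ is invertible.*

(b) *The point $\bar x$ is an isolated stationary point.*

(c) *There are a unique subspace $\mathcal U$ and a unique symmetric invertible operator $A$ on $\mathcal U$ such that, with $\mathcal V:=\mathcal U^\perp$, the tangent cone to the graph of $\partial f$ at $(\bar x,v)$ is*

$$\{(u,Au+w):u\in\mathcal U,\ w\in\mathcal V\}.$$

*Moreover, $B=(A+RI)^{-1}\Pi_{\mathcal U}$.*

*Proof.* Let $\Psi(p):=p-R\nabla\Phi(p)$. A point $\bar x\in\mathbb B_{D+1}$ is stationary exactly when $\Psi(v+R\bar x)=v$. Item (a) follows from (F1), and (b) follows because the derivative $I-RB$ of $\Psi$ is invertible.

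Near $(\bar x,v)$, the graph of $\partial f$ is parametrized by $p\mapsto(\nabla\Phi(p),\Psi(p))$, with inverse $(x,g)\mapsto g+Rx$. Its tangent cone is therefore $\{(Bh,h-RBh):h\in\mathbb R^N\}$. Take $\mathcal U=\operatorname{range}B$ and $A=(B|_{\mathcal U})^{-1}-RI$. The cone determines both. □

We call $A$ the $\mathcal U$-*Hessian*. The case $\mathcal U=\{0\}$ is allowed, and $A$ is then regarded as positive definite. We take for $Z_G$ the exceptional set of Theorem 1 below, and call the resulting tilts *generic*.

*Example* 1 (no active manifold). Let $c$ be an increasing homeomorphism of $\mathbb R$ with $c'=0$ almost everywhere, and let $h'=c^{-1}$. The function

$$f(x_1,x_2)=h(x_1)+(x_2^2-1)^2$$

is lower-$\mathcal C^2$ and $\mathcal C^1$, so an active manifold would have to be open. For almost every $v$, the difference quotients of $h'$ at $c(v_1)$ tend to $+\infty$. Hence $f_v$ is not $\mathcal C^2$ near any stationary point and has no $\mathcal C^2$ active manifold there. For generic $v$, the space $\mathcal V$ is the first coordinate axis, although every subdifferential is a singleton.

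## 3. Aggregation in a generic setting.

In this section $G$ is any finite $1$-strongly convex function and $\Phi=G^*$. The subgradients met by an algorithm fill regions that can be very elongated, so the Lebesgue density theorem does not apply to them. We use instead the symmetric convex bodies

$$M(p;\tau,r):=\{h:\ |h|\le r,\ \ \Phi(p+h)+\Phi(p-h)-2\Phi(p)\le\tau\},\qquad \tau,r>0 .$$

They are functional versions of Macbeath regions. The covering argument below follows ideas in [13]; see also [4].

**LEMMA 1 (density).** *Let $E$ be compact. Almost every $\bar p\in E$ has the following property. Given integers $K\ge1$ and $1/\delta\ge2$, there are arbitrarily small $r>0$ such that, for every $\tau>0$ and with $M=M(\bar p;\tau,r)$, the conditions*

$$p\in\bar p+KM,\qquad \Phi(p)-\Phi(\bar p)-\langle\nabla\Phi(\bar p),p-\bar p\rangle\le K\tau$$

*imply that $(1-\delta)p+\delta(\bar p+M)$ meets $E$.*

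*Proof.* We suppress parameters of $M$ when they are fixed. Let $\psi\ge0$ differ from $\Phi$ by an affine function. Suppose $\psi(a),\psi(b)\le K\tau$ and $c=\theta a+(1-\theta)b$, with $0<\theta\le1$. For $h\in M(a)$, convexity gives

$$\psi(c+\theta h)+\psi(c-\theta h)\le\theta(\tau+2\psi(a))+2(1-\theta)\psi(b)\le 3K\tau .$$

Second differences are convex in $h$ and vanish at $0$. Consequently,

$$M(a)\subset(3K/\theta)\,M(c). \tag{2}$$

Suppose $z=c+h$ with $h\in\frac12M(c)$, and let $\psi$ be $\Phi$ minus its linearization at $c$. Then $\psi\le\tau$ on $c+M(c)$. The point $z$ is the midpoint of $c$ and $c+2h$, while $c$ is the midpoint of $z$ and $c-h$. By (2), $M(c)\subset6M(z)$ and $M(z)\subset6M(c)$.

Call $c+\frac12M(c;\tau,r)$ the *core* of $(c,\tau)$. If the cores of $(c,\tau)$ and $(c',\tau')$ meet and $\tau'\le\tau$, it follows that

$$M(c';\tau',r)\subset M(c';\tau,r)\subset36\,M(c;\tau,r). \tag{3}$$

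Put $\Lambda=6K^2/\delta$ and fix $r$. Call $(c,\tau)$ *deficient* if $c+\Lambda M(c;\tau,r)$ meets $E$ but $c+\Lambda^{-1}M(c;\tau,r)$ does not. Let $O_r$ be the union of the interiors of the sets $c+\Lambda M(c;\tau,r)$ over deficient pairs.

Cover a compact subset of $O_r$ by finitely many of these interiors. Examine the pairs in order of decreasing $\tau$, retaining a pair when its core misses all cores already retained. By (3), the retained sets $c+55\Lambda M(c;\tau,r)$ cover the compact set. The corresponding sets $c+\Lambda^{-1}M(c;\tau,r)$ are disjoint, miss $E$, and lie within $2\Lambda r$ of $E$. Therefore

$$\operatorname{vol}O_r\le(55\Lambda^2)^N\operatorname{vol}\{p:0<\operatorname{dist}(p,E)\le2\Lambda r\}\longrightarrow0\quad\text{as }r\to0 .$$

Thus almost every $\bar p\in E$ is outside $O_{1/j}$ for infinitely many $j$, simultaneously for all $K$ and $\delta$.

Finally, let $\bar p\in E\setminus O_r$, let $p$ be as in the statement, and set $c=(1-\delta)p+\delta\bar p$. Let $\psi$ be $\Phi$ minus its linearization at $\bar p$. By (2), $M(\bar p)\subset(3K/\delta)M(c)$, so $\bar p\in c+\frac\Lambda2M(c)$. Since $\bar p\notin O_r$, the set $c+\Lambda^{-1}M(c)$ meets $E$.

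The point $\bar p$ is a convex combination of $c$ and $\bar p-(c-\bar p)/K\in\bar p+M(\bar p)$, with weight $1/(K+1)$ on $c$. Hence (2) gives $M(c)\subset6K^2M(\bar p)$, and $c+\delta M(\bar p)$ meets $E$. □

Fix $\bar p$ and $\bar x=\nabla\Phi(\bar p)$. A *cluster* is a finite family of pairs $(y_i,p_i)$, with $p_i\in\partial G(y_i)$, together with convex weights $\lambda_i$. Its *diameter* is that of $\{y_i\}$, and its aggregates are

$$\hat x=\sum\lambda_iy_i,\qquad \hat p=\sum\lambda_ip_i,\qquad \hat w=\sum\lambda_i\langle p_i-\bar p,\,y_i-\bar x\rangle\ge0 .$$

For a finite family of clusters, itself carrying convex weights, $\operatorname{Av}$ denotes the weighted average.

**THEOREM 1 (differentiation of aggregates).** *Almost every $\bar p$ has the following property, with $B=B(\bar p)$. Given $K\ge1$ and $\varepsilon>0$, there is $\beta_0>0$ such that, for each $C>0$ and all sufficiently small $t>0$, every family of clusters of diameter at most $Ct^2$ with*

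$$\operatorname{Av}\hat w\le Kt^2,\qquad |\operatorname{Av}\hat p-\bar p|\le Kt,\qquad \operatorname{Av}|\hat p-\bar p|\le\beta_0 \tag{4}$$

*satisfies*

$$|\operatorname{Av}\hat x-\bar x-B(\operatorname{Av}\hat p-\bar p)|\le\varepsilon t .$$

The individual $p_i$ may stay a fixed distance from $\bar p$. Thus the conclusion does not follow from differentiability of $\nabla\Phi$ at $\bar p$.

*Proof.* Write $S(p):=\partial G(\nabla\Phi(p))$. This mapping is compact valued and upper semicontinuous, hence measurable. Up to a null set, $\mathbb R^N$ is a countable union of compact sets $E$ with these properties:

- (E1) $B(\cdot)$ is continuous on $E$, and the second-order Taylor expansion of $\Phi$ holds uniformly at points of $E$.
- (E2) $S$ is continuous on $E$ in the Hausdorff metric.
- (E3) For some $a>0$, one has $p+a(p-q)/|p-q|\in S(p)$ whenever $p\in E$ and $q\in S(p)\setminus\{p\}$.

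The first two follow from the theorems of Egorov and Lusin. The third follows from (F2), since for fixed $a$ the set of $p$ where it fails is $\sigma$-compact and hence measurable.

Take $\bar p\in E$ as in Lemma 1. After translating and subtracting an affine function, we may assume $\bar x=\bar p=0$ and $G(0)=\Phi(0)=0$. Then

$$|x|^2\le2G(x),\qquad |\nabla\Phi(p)|^2\le2\Phi(p),\qquad G(\hat x)+\Phi(\hat p)\le\hat w. \tag{5}$$

Choose the following constants in order:

- $Q$ with $(K+2)/Q\le\varepsilon/10$;
- $\beta>0$ with $\beta Q\le\varepsilon/10$ and $2\sqrt{2\beta(K+1)}\le\varepsilon/10$;
- an integer $K_1\ge26NK/\beta$;
- an integer $1/\delta\ge2$ with $\delta(2K+Q)\le\varepsilon/10$ and $\delta K_1^2(6+8/a)\le(\varepsilon/10)^2$;
- $r\le1$, supplied by Lemma 1 for $K_1$ and $\delta$, such that $\|B(p)-B\|\le\varepsilon/(10Q)$ on $E\cap\mathbb B_r$.

Set $\beta_0=\beta r/2$, $\tau=t^2$, and $M=M(0;\tau,r)$. All $o(\cdot)$ terms below refer to $t\to0$ and are uniform over the families considered.

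*Step 1: most aggregates lie in $K_1M$.* Let $L=\{G\le\tau\}$ and $\|h\|_L=\max_{x\in L}|\langle h,x\rangle|$. Suppose $\|h\|_L\le\tau/2$. For $x\notin L$ we have $\tau x/G(x)\in L$, so $|\langle h,x\rangle|\le G(x)/2$. It follows that $\Phi(\pm h)\le\tau/2$. If also $|h|\le r$, then $h\in M$.

Choose $a_1,\dots,a_N\in L$ maximizing $|\det(a_1,\dots,a_N)|$. By Cramer's rule, $\|h\|_L\le\sum_j|\langle h,a_j\rangle|$. Since $\langle\hat p,a_j\rangle\le\Phi(\hat p)+\tau$ and $|a_j|\le\sqrt2\,t$, relations (4) and (5) give

$$\operatorname{Av}|\langle\hat p,a_j\rangle|=2\operatorname{Av}\langle\hat p,a_j\rangle_+-\langle\operatorname{Av}\hat p,a_j\rangle\le6K\tau .$$

Call a cluster *good* if $\hat w\le K_1\tau$, $\|\hat p\|_L\le K_1\tau/2$, and $|\hat p|\le r$. By Markov's inequality, the other clusters have total weight at most $13NK/K_1+\beta_0/r\le\beta$.

A good cluster has $\hat p\in K_1M$ and $\Phi(\hat p)\le K_1\tau$. Lemma 1 therefore provides $h\in M$ such that

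$$p':=(1-\delta)\hat p+\delta h\in E\cap\mathbb B_r .$$

For the other clusters, define $p'$ by the same formula with $h=0$. In all cases put $x'=\nabla\Phi(p')$. By convexity, $\operatorname{Av}\Phi(p')\le(K+1)\tau$.

*Step 2: $x'$ is close to $\hat x$.* Consider a good cluster, for which $\Phi(p')\le K_1\tau$. By (5), $x'$ and all the $y_i$ tend to $0$ uniformly. Every limit point of $p'$ belongs to $E$ and is mapped by $S$ to $\partial G(0)$. Hence (E2) and upper semicontinuity of $\partial G$ provide $q_i\in\partial G(x')$ with $|q_i-p_i|=o(1)$.

Put $\hat q=\sum\lambda_iq_i\in\partial G(x')$. Strong monotonicity and the diameter bound give

$$|\hat x-x'|^2\le\sum\lambda_i\langle p_i-q_i,y_i-x'\rangle=\langle\hat p-p',\hat x-x'\rangle+\langle p'-\hat q,\hat x-x'\rangle+o(\tau). \tag{6}$$

By Fenchel's inequality, $|\langle m,\hat x\rangle|\le2K_1\tau$ for every $m\in M$. Also,

$$(1-\delta)\langle h-\hat p,x'\rangle=\langle h-p',\nabla\Phi(p')\rangle\le\Phi(h)\le\tau .$$

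Since $\hat p-p'=\delta(\hat p-h)$, the first term on the right of (6) is at most $6\delta K_1^2\tau$.

For the second term, apply the subgradient inequality to the element of $\partial G(x')$ given by (E3). This yields

$$\langle p'-\hat q,\hat x-x'\rangle\le\frac{|p'-\hat q|}{a}\big(G(\hat x)+\Phi(p')-\langle p',\hat x\rangle\big)\le\frac{2\delta+o(1)}a\,4K_1^2\tau .$$

Thus $|\hat x-x'|\le(\varepsilon/10+o(1))t$ on good clusters. By (5) and the Cauchy–Schwarz inequality, the other clusters contribute at most $2\sqrt{2\beta(K+1)}\,t$ to the average. Therefore

$$\operatorname{Av}|\hat x-x'|\le(\varepsilon/5+o(1))\,t. \tag{7}$$

*Step 3: translating Jensen's inequality.* As in Glaeser's inequality, we use the fact that a nonnegative function with little curvature has little slope where it is small. Let $|u|=Q$. On good clusters use (E1), and on the others use the Lipschitz continuity of $\nabla\Phi$. This gives

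$$\operatorname{Av}\Phi(p'+tu)\le t\langle\operatorname{Av}x',u\rangle+\tfrac\tau2\langle Bu,u\rangle+\big(K+1+\varepsilon Q/10+o(1)\big)\tau .$$

Because $(p'+tu)+\delta(-h)=(1-\delta)\hat p+tu$ and $\Phi(-h)\le\tau$, Jensen's inequality gives

$$(1+\delta)\,\Phi\Big(\frac{(1-\delta)\operatorname{Av}\hat p+tu}{1+\delta}\Big)\le\operatorname{Av}\Phi(p'+tu)+\tau .$$

The argument on the left is $O(t)$. Expanding $\Phi$ at $0$ and using $0\preceq B\preceq I$, we bound the left side below by

$$t\langle B\operatorname{Av}\hat p,u\rangle+\tfrac\tau2\langle Bu,u\rangle-\big(\delta Q(2K+Q)+o(1)\big)\tau .$$

The terms $\frac\tau2\langle Bu,u\rangle$ cancel. Maximizing over $|u|=Q$, we obtain

$$|B\operatorname{Av}\hat p-\operatorname{Av}x'|\le(3\varepsilon/10+o(1))\,t .$$

Together with (7), this proves the theorem. □

## 4. Algorithmic development.

We consider iterations

$$x_{k+1}=x_k-\alpha_k(s_k+\xi_k),\qquad \alpha_k=\alpha_0(k+1)^{-\gamma},\quad \alpha_0>0,\quad 0<\gamma<1 . \tag{8}$$

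There is a filtration $(\mathcal F_k)$ such that $x_k$ is $\mathcal F_k$-measurable and $s_k,\xi_k$ are $\mathcal F_{k+1}$-measurable. In particular, $s_k$ may depend on $\xi_k$. We assume that for every $D$ there is a constant $C$ for which the following hold whenever $|x_k|\le D$.

- **(A1)** $\mathbb E[\xi_k\mid\mathcal F_k]=0$, $|\xi_k|\le C$, and $\Gamma_k:=\mathbb E[\xi_k\xi_k^\top\mid\mathcal F_k]\succeq I/C$.
- **(A2)** $|s_k|\le C$ and, for $|y-x_k|\le1$,
$$f_v(y)\ge f_v(x_k)+\langle s_k,y-x_k\rangle-C|y-x_k|^2-C\alpha_k .$$

For asymptotic normality we also require the following.

- **(A3)** The vector $s_k$ is within $C\alpha_k$ of a convex combination of subgradients of $f_v$ at points within $C\alpha_k$ of $x_k$. Moreover, $\Gamma_k=\Gamma(x_k)$ for a continuous function $\Gamma$.

The *stochastic subgradient method* takes $s_k\in\partial f_v(x_k)$, which meets the requirements on $s_k$ in both (A2) and (A3). The following method uses the redistributed model of [16].

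**ALGORITHM 1 (PERTURBED REDISTRIBUTED BUNDLE).**

**Step 0 (Initialization).** Choose $x_0$ and the stepsizes in (8). Set $k=0$.

**Step 1 (Bundle).** Select finitely many points $y_i$ within distance $1$ of $x_k$, including $x_k$, with subgradients $g_i\in\partial f_v(y_i)$. Put

$$\Delta_i=y_i-x_k,\qquad d_i=\tfrac12|\Delta_i|^2,\qquad e_i=f_v(x_k)-f_v(y_i)+\langle g_i,\Delta_i\rangle .$$

**Step 2 (Convexification).** Set $\eta_k=1+\max\big(\{0\}\cup\{-e_i/d_i:d_i>0\}\big)$.

**Step 3 (QP Subproblem).** Find the minimizer $z_k$ of $\varphi_k+\frac1{2\alpha_k}|\cdot-x_k|^2$, where

$$\varphi_k(y)=f_v(x_k)+\max_i\{-(e_i+\eta_kd_i)+\langle g_i+\eta_k\Delta_i,y-x_k\rangle\}.$$

**Step 4 (Perturbation).** Draw $\xi_k$ uniformly from the unit ball, independently of the past. Set $x_{k+1}=z_k-\alpha_k\xi_k$, increase $k$, and return to Step 1.

**LEMMA 2.** *Algorithm 1 has the form (8) and satisfies (A1) and (A2). It satisfies (A3) if the bundle points are within a fixed multiple of $\alpha_k$ from $x_k$.*

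*Proof.* The conditions on the noise are immediate. Suppose $|x_k|\le D$. Then $e_i\ge-\rho d_i$, so $\eta_k\le1+\rho$. With $\lambda_i$ the QP multipliers, $z_k=x_k-\alpha_ks_k$, where $s_k=\sum\lambda_i(g_i+\eta_k\Delta_i)$ is bounded. This also proves the assertion about (A3).

Let $\hat e=\sum\lambda_i(e_i+\eta_kd_i)$. Complementarity gives $\varphi_k(z_k)=f_v(x_k)-\hat e-\alpha_k|s_k|^2$. Comparison with the cut generated at $x_k$ shows that $\hat e=O(\alpha_k)$. By Step 2, $\sum\lambda_id_i\le\hat e$.

For $|y-x_k|\le1$, average the inequalities

$$f_v(y)\ge f_v(x_k)-e_i+\langle g_i,y-x_k\rangle-\tfrac\rho2|y-y_i|^2$$

and apply Young's inequality. The result is

$$f_v(y)\ge f_v(x_k)+\langle s_k,y-x_k\rangle-(\rho+\eta_k/2)|y-x_k|^2-(1+\eta_k+2\rho)\hat e,$$

which gives (A2). □

## 5. Convergence theory.

Fix a generic tilt $v$, an integer $D$, and the corresponding constant $C$. In (1), choose $R\ge4C$ so large that $R-\rho$ bounds the subgradients of $f_v$ on $\mathbb B_D$.

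### 5.1. Envelope properties.

Following [5], we measure progress by the Moreau envelope. Put

$$F(x):=\tfrac R2|x|^2-\Phi(v+Rx),\qquad y(x):=\nabla\Phi(v+Rx).$$

For $x\in\mathbb B_D$ and $g\in\partial f_v(x)$ we have $x=\nabla\Phi(v+g+Rx)$, so $|y(x)-x|\le1$. For such $x$ and every $z\in\mathbb B_{D+1}$,

$$F(x)\le f_v(z)+\tfrac R2|z-x|^2,\quad\text{with equality at }z=y(x). \tag{9}$$

Also, $\nabla F(x)=R(x-y(x))\in\partial f_v(y(x))$.

The zeros of $\nabla F$ in $\mathbb B_D$ are the stationary points of $f_v$. By Proposition 1 they are finite in number. At each of them $F=f_v$, and $\nabla F$ has the invertible derivative $H=R(I-RB)$. This matrix is positive definite exactly when $A$ is. In that case $F$ has quadratic growth, and so does $f_v\ge F$.

**LEMMA 3 (descent).** *There are constants $C_1,C_2>0$ such that, when $x_k\in\mathbb B_D$,*

$$F(x_{k+1})\le F(x_k)-\tfrac14\alpha_k|\nabla F(x_k)|^2-\alpha_k\langle\nabla F(x_k),\xi_k\rangle+C_1\alpha_k^2 . \tag{10}$$

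*Given $n$ and $\lambda>0$, the following holds with probability at least $1-e^{-\lambda}$, conditionally on $\mathcal F_n$. For every $m\ge n$ with $x_n,\dots,x_{m-1}\in\mathbb B_D$,*

$$F(x_m)\le F(x_n)+C_2\lambda\alpha_n-\sum_{k=n}^{m-1}\alpha_k\big(\tfrac18|\nabla F(x_k)|^2-C_1\alpha_k\big). \tag{11}$$

*Proof.* Write $y=y(x_k)$. By (A2) and (9),

$$\langle s_k,x_k-y\rangle\ge(R/2-C)|x_k-y|^2-C\alpha_k .$$

Hence $\langle\nabla F(x_k),s_k\rangle\ge\frac14|\nabla F(x_k)|^2-RC\alpha_k$. Since $F-\frac R2|\cdot|^2$ is concave, (10) follows.

Take $C_2=4C^2$. By Hoeffding's lemma, the sequence

$$\exp\Big(-\frac1{C_2\alpha_n}\sum_{k=n}^{m-1}\alpha_k\big[\langle\nabla F(x_k),\xi_k\rangle+\tfrac18|\nabla F(x_k)|^2\big]\Big),\qquad m\ge n,$$

stopped on leaving $\mathbb B_D$, is a nonnegative supermartingale. Its maximal inequality, together with (10), gives (11). □

### 5.2. Convergence to local minimizers.

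**THEOREM 2.** *Let $f$ be lower-$\mathcal C^2$, let $v$ be generic, and let (8) satisfy (A1) and (A2). Almost surely on the event that the iterates are bounded, they converge to a point $\bar x$ with positive definite $\mathcal U$-Hessian. In particular, $\bar x$ is a local minimizer of $f_v$ with quadratic growth.*

*Proof.* It suffices to work on the event $\sup_k|x_k|\le D-1$.

*Step 1: the iterates converge.* Take $\lambda=2\log n$ in Lemma 3. By the Borel–Cantelli lemma, almost surely (11) holds for all large $n$, and its error term $C_2\lambda\alpha_n$ tends to zero.

If $F(x_k)$ did not converge, it would cross upward infinitely often a closed interval containing no stationary value. Its increments tend to zero, and $|\nabla F|$ is bounded away from zero during these crossings. This contradicts (11).

Suppose next that $|\nabla F(x_n)|\ge2b>0$ for infinitely many $n$. The steps are $O(\alpha_k)$ and $\nabla F$ is Lipschitz. Thus $|\nabla F(x_k)|\ge b$ until $\sum_{j=n}^{k}\alpha_j$ reaches a fixed positive number. By (11), $F$ then decreases by a fixed amount, contradicting its convergence.

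So $\nabla F(x_k)\to0$. The stationary points are finite in number and the steps vanish, so $x_k$ converges to one of them.

It remains to exclude a stationary point at which $H$ has a negative eigenvalue. Use coordinates in which this point is $0$ and $F(0)=0$. There are $c>0$ and a neighborhood $\mathcal O$ on which

$$\tfrac18|\nabla F(x)|^2\ge c\,\big(|x|^2+|F(x)|\big). \tag{12}$$

Set $K_0=C_2+C_1/c$. Shrink $\mathcal O$ so that, for large $k$, the inclusion $x_k\in\mathcal O$ implies $|F(x_{k+1})-F(x_k)|\le K_0\alpha_k/2$.

Fix $l$, and let $\Omega$ be the event that $x_k\in\mathcal O$ for all $k\ge l$ and $x_k\to0$. We must show that $\mathbb P(\Omega)=0$. By Lévy's zero–one law,

$$\mathbb P(\Omega\mid\mathcal F_n)\to1\quad\text{almost surely on }\Omega. \tag{13}$$

*Step 2: if $n\ge l$ and $F(x_n)\le-K_0\alpha_n$, then $\mathbb P(\Omega\mid\mathcal F_n)\le1/2$.* Suppose (11) holds with $\lambda=1$. By induction, $F(x_m)\le-(C_1/c)\alpha_n$ as long as the iterates remain in $\mathcal O$. Indeed, this bound and (12) make each summand in (11) nonnegative. Hence $\Omega$ does not occur.

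*Step 3: for each $K$ there is $\pi_K>0$ such that, for large $n$, the bound $|x_n|^2\le K\alpha_n$ implies $\mathbb P(\Omega\mid\mathcal F_n)\le1-\pi_K$.* We condition on $\mathcal F_n$ and write $t=\sqrt{\alpha_n}$. Choose a fixed vector $u$ with $\frac12\langle Hu,u\rangle<-K_0-R/2$, and put $z=y(tu)$. By (9), $f_v(z)\le F(tu)$. Another application of (9) shows that, for large $n$,

$$|x-z|\le t\quad\Longrightarrow\quad F(x)\le-K_0t^2. \tag{14}$$

Both $z$ and the subgradient $\nabla F(tu)\in\partial f_v(z)$ are $O(t)$. Combining the subgradient inequality at $z$ with (A2) gives, for $k\ge n$ and $x_k$ near $z$,

$$-2\langle s_k,x_k-z\rangle\le C_3(|x_k-z|^2+t^2). \tag{15}$$

Let $m$ be the first index with $\sum_{k=n}^{m-1}\alpha_k\ge1$. Since $\gamma<1$, we have $m-n\le2/t^2$ for large $n$. Take constants $\kappa\ge C_3$ and $\Lambda$, to be fixed below, and let $T$ be the first $k\ge n$ with $|x_k-z|>\Lambda t$. Define

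$$b_k=\kappa(x_k-z),\qquad \mathcal Z=\prod_{k=n}^{\min(m,T)-1}\big(1+\langle\Gamma_k^{-1}b_k,\xi_k\rangle\big).$$

For large $n$, each factor is positive and has conditional mean $1$. Thus $\mathcal Z$ is the density of a probability measure $\mathbb Q$. Under $\mathbb Q$, the conditional mean of $\xi_k$ is $b_k$ for $k<\min(m,T)$. Moreover,

$$\mathbb E\,\mathcal Z^2\le(1+C\kappa^2\Lambda^2t^2)^{2/t^2}\le\exp(2C\kappa^2\Lambda^2). \tag{16}$$

For these $k$, relation (15) yields

$$\mathbb E_{\mathbb Q}\big[|x_{k+1}-z|^2\mid\mathcal F_k\big]\le(1-\kappa\alpha_k)|x_k-z|^2+C_4\alpha_kt^2 .$$

Consequently, with constants independent of $\kappa$ and $\Lambda$,

$$\mathbb E_{\mathbb Q}|x_{\min(m,T)}-z|^2\le C_5t^2,\qquad \mathbb E_{\mathbb Q}\big[|x_m-z|^2\mathbf 1_{T>m}\big]\le(C_5e^{-\kappa}+C_4/\kappa)\,t^2 .$$

Choose $\Lambda$ and $\kappa$ so large that Markov's inequality gives $\mathbb Q(|x_m-z|\le t)\ge1/2$. By (16) and the Cauchy–Schwarz inequality, this event has original probability at least $\frac14\exp(-2C\kappa^2\Lambda^2)$. Now apply (14) and Step 2 at time $m$.

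*Step 4: conclusion.* Take $K=C_1/c$. By (13) and Steps 2 and 3, almost surely on $\Omega$ the conditions

$$x_k\in\mathcal O,\qquad F(x_k)>-K_0\alpha_k,\qquad |x_k|^2>K\alpha_k \tag{17}$$

hold for all large $k$. Fix a large $n$, and now let $T$ be the first $k\ge n$ at which (17) fails.

Put $Y_k=F(x_k)+2K_0\alpha_k$. For $n\le k<T$, we have $K_0\alpha_k\le Y_k\le C_6|x_k|^2$, and $Y_{k+1}\ge0$ by the choice of $\mathcal O$. Relations (10), (12), and (17) give

$$\mathbb E[Y_{k+1}\mid\mathcal F_k]\le Y_k-c\alpha_k|x_k|^2\le(1-c\alpha_k/C_6)Y_k .$$

Therefore

$$K_0\alpha_k\,\mathbb P(T>k)\le\mathbb E[Y_k\mathbf 1_{T>k}]=O\big(\exp(-c'k^{1-\gamma})\big)$$

for some $c'>0$. Thus $T<\infty$ almost surely, for every large $n$. It follows that $\mathbb P(\Omega)=0$. □

*Remark* 1. Boundedness can be enforced by projecting the stochastic subgradient step onto a compact convex set $X$ containing $x_0$. The projection adds to $s_k$ a bounded normal vector to $X$ at $x_{k+1}$. Hence (A2) holds for $f_v+J\operatorname{dist}(\cdot,X)$ when the integer $J$ is large. For almost every $v$, under (A1), the projected method therefore converges almost surely to a local minimizer of $f_v$ on $X$.

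### 5.3. Asymptotic normality.

**THEOREM 3.** *In the setting of Theorem 2, suppose also that (A3) holds. Let $\bar x$ satisfy $\mathbb P(x_k\to\bar x)>0$, and let $\mathcal U$ and $A$ be as in Proposition 1. Conditionally on $x_k\to\bar x$,*

$$\frac{x_n-\bar x}{\sqrt{\alpha_n}}\ \Longrightarrow\ \mathcal N(0,\Sigma),\qquad \Sigma=\int_0^\infty e^{-\theta A}\,\Pi_{\mathcal U}\Gamma(\bar x)\Pi_{\mathcal U}\,e^{-\theta A}\,d\theta ,$$

*where the integral is an operator on $\mathcal U$, extended by zero on $\mathcal V$. The range of $\Sigma$ is exactly $\mathcal U$.*

*Proof.* By Theorem 2, $A$ and $H$ are positive definite. Use coordinates with $\bar x=0$ and $f_v(0)=0$. Take a small closed ball $\mathcal O$ about $0$ such that, on a slightly larger ball, both $F(x)$ and $|\nabla F(x)|^2$ are comparable to $|x|^2$. There $f_v\ge F\ge0$.

Fix a large $l$. Let $T$ be the first $k\ge l$ with $x_k\notin\mathcal O$, and put $\Omega=\{T=\infty\}$. Up to null sets, these events increase with $l$ to $\{x_k\to0\}$. It therefore suffices to condition on $\Omega$.

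Write $t=\sqrt{\alpha_n}$. Apart from (18), all estimates concern indices within $O(1/t^2)$ of $n$, for which $\alpha_k/t^2\to1$ uniformly. The notation $o_P$ refers to convergence in probability on $\Omega$.

*Step 1: moment bounds.* By (10), $u_k=\mathbb E[F(x_k)\mathbf 1_{T>k}]$ satisfies $u_{k+1}\le(1-c\alpha_k)u_k+C_1\alpha_k^2$ for some $c>0$. Since $\alpha_k-\alpha_{k+1}=o(\alpha_k^2)$, induction gives

$$\mathbb E[|x_k|^2\mathbf 1_{T>k}]=O(\alpha_k). \tag{18}$$

For $j<T$ we have

$$|x_{j+1}-z|^2=|x_j-z|^2-2\alpha_j\langle s_j+\xi_j,x_j-z\rangle+O(\alpha_j^2). \tag{19}$$

Put $a_j=\mathbb E[f_v(x_j)\mathbf 1_{T>j}]\ge0$. Take $z=0$ in (19), and sum over an index interval $J$ with $\sum_J\alpha_j$ bounded. Using (18), and then (A2) with $y=0$, gives

$$\sum_J\alpha_j\,\mathbb E[\langle s_j,x_j\rangle\mathbf 1_{T>j}]\le O(t^2),\qquad \sum_J\alpha_ja_j=O(t^2). \tag{20}$$

Taking $z=x_k$ instead, and using (A2) with $y=x_k$, gives for $m>k$

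$$\mathbb E[|x_m-x_k|^2\mathbf 1_{T>m}]\le2\sum_{j=k}^{m-1}\alpha_j\,(a_k-a_j+C_7t^2). \tag{21}$$

*Step 2: the averaged dynamics are linear.* Let $J=[k_0,k_1)$ depend on $n$, with $\sum_J\alpha_k$ tending to a positive limit. We claim that

$$\sum_J\alpha_kx_k=B\sum_J\alpha_k(s_k+Rx_k)+o_P(t). \tag{22}$$

By (A3), iteration $j$ defines a cluster for $G$. Its points are within $O(t^2)$ of $x_j$, and its aggregates satisfy

$$\hat p-\bar p=s_j+Rx_j+O(t^2),\qquad 0\le\hat w=\langle s_j,x_j\rangle+R|x_j|^2+O(t^2).$$

Fix an integer $\nu$. For each $k\in J$, merge the clusters of iterations $k,\dots,k+\nu-1$ with equal weights. Give the merged cluster a weight proportional to $\alpha_k$. Its diameter is $O(\nu t^2)$.

Within a merged cluster, ratios of stepsizes are $1+O(\nu/n)$, and $1/n=o(t^2)$. Hence $\operatorname{Av}\hat x$ and $\operatorname{Av}\hat p-\bar p$ differ by $O(\nu t^2)$ from the $\alpha_k$-weighted averages over $J$ of $x_k$ and $s_k+Rx_k$, respectively.

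We check the three conditions in (4). All constants in the following bounds are independent of $\nu$ once $n$ is large.

First, (18) and (20) give $\mathbb E[\mathbf 1_\Omega\operatorname{Av}\hat w]=O(t^2)$.

Second,

$$\sum_J\alpha_ks_k=x_{k_0}-x_{k_1}-\sum_J\alpha_k\xi_k . \tag{23}$$

By (18) and orthogonality of the stopped noise terms, $\mathbb E[\mathbf 1_\Omega|\operatorname{Av}\hat p-\bar p|]=O(t)$.

Third,

$$\frac1\nu\sum_{j=k}^{k+\nu-1}s_j=\frac{x_k-x_{k+\nu}}{\nu\alpha_k}-\frac1\nu\sum_{j=k}^{k+\nu-1}\xi_j+O(\nu/n).$$

Average over $k\in J$. By (20) and (21), the first term on the right has mean square $O(1/\nu)$ on $\Omega$. So does the second, by orthogonality. Thus

$$\mathbb E[\mathbf 1_\Omega\operatorname{Av}|\hat p-\bar p|]\le O(\nu^{-1/2})+o(1).$$

Given $\varepsilon>0$, choose $K$ so that the first two conditions in (4) fail on $\Omega$ with probability at most $\varepsilon$. Obtain $\beta_0$ from Theorem 1. Then choose $\nu$ so that the third condition fails with probability at most $\varepsilon+o(1)$. Letting $n\to\infty$ in Theorem 1 proves (22).

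Since $B=(A+RI)^{-1}\Pi_{\mathcal U}$, relations (22) and (23) give

$$\Pi_{\mathcal V}\sum_J\alpha_kx_k=o_P(t), \tag{24}$$

$$\Pi_{\mathcal U}(x_{k_1}-x_{k_0})=-A\sum_J\alpha_k\Pi_{\mathcal U}x_k-\sum_J\alpha_k\Pi_{\mathcal U}\xi_k+o_P(t). \tag{25}$$

*Step 3: the $\mathcal V$-component.* We use the suffix-averaging argument of Shamir and Zhang [26]. For $k<n$, set

$$L_k=\sum_{j=k}^{n-1}\alpha_j,\qquad S_k=L_k^{-1}\sum_{j=k}^{n-1}\alpha_ja_j .$$

The left side of (21) is nonnegative, so $S_k\le a_k+C_7t^2$. Since $L_{k+1}S_{k+1}=L_kS_k-\alpha_ka_k$, it follows that

$$S_{k+1}\le S_k+C_7t^2\alpha_k/L_{k+1}.$$

By (20), $S_k=O(t^2)$ when $L_k$ is close to $1$. For fixed $\delta\in(0,1)$, summation gives $S_k=O(t^2\log(e/\delta))$ when $L_k$ is close to $\delta$.

Now average (21), with $m=n$, over this final interval. On $\Omega$, the point $x_n$ differs from the weighted average of the interval by $O(t^2\delta\log(e/\delta))$ in mean square. Apply (24) and let $\delta\to0$. We obtain $\Pi_{\mathcal V}x_n=o_P(t)$.

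*Step 4: the $\mathcal U$-component.* Fix $\Theta>0$. Choose $k_0=k_0(n)$ so that the times $\theta_k=\sum_{j=k_0}^{k-1}\alpha_j$ satisfy $\theta_n\to\Theta$. For $\theta\in[\theta_k,\theta_{k+1})$, define

$$X(\theta)=t^{-1}\Pi_{\mathcal U}x_k,\qquad W(\theta)=-t^{-1}\sum_{j=k_0}^{k-1}\alpha_j\Pi_{\mathcal U}\xi_j .$$

By (25), the residual

$$X(\theta)-X(0)+A\int_0^\theta X(\theta')\,d\theta'-W(\theta)$$

is $o_P(1)$ at each fixed $\theta\in(0,\Theta)$ and at $\theta_n$. By (18), it is uniformly bounded in mean square on $\Omega$. The integral of its norm over $[0,\theta_n]$ is therefore also $o_P(1)$. Variation of constants now gives

$$X(\theta_n)=e^{-\theta_nA}X(0)-\sum_{j=k_0}^{n-1}\frac{\alpha_j}{t}\,e^{-(\theta_n-\theta_{j+1})A}\,\Pi_{\mathcal U}\xi_j+o_P(1). \tag{26}$$

Multiply the summands by $\mathbf 1_{T>j}$ and condition on $\{T>k_0\}\in\mathcal F_{k_0}$. They then form a martingale difference array with increments $O(t)$. This conditional measure approaches $\mathbb P(\cdot\mid\Omega)$ in total variation, and $\Gamma(x_j)\to\Gamma(0)$ on $\Omega$. By (F3), the sum converges in law to the centered Gaussian whose covariance is the integral defining $\Sigma$, truncated at $\Theta$.

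Finally, $X(0)$ is bounded in mean square on $\Omega$, uniformly in $\Theta$ for large $n$. Since $A$ is positive definite, letting $\Theta\to\infty$ in (26) proves the limit law. The range of $\Sigma$ is $\mathcal U$ because $\Gamma(0)$ is positive definite. □

## 6. Conclusion.

For almost every tilt of a lower-$\mathcal C^2$ function, the subspace $\mathcal U$ and the operator $A$ govern the methods studied here, whether or not an active manifold exists. Under (A1) and (A2), bounded iterates almost surely converge to a point where $A$ is positive definite. Under (A3), the limiting fluctuations identify $\mathcal U$. For isotropic noise $\Gamma=\sigma^2I$ they also identify the $\mathcal U$-Hessian, since $\Sigma=\frac{\sigma^2}{2}A^{-1}$ on $\mathcal U$.

The results are asymptotic and give no useful bound on the time needed to leave a saddle point. They do not cover stepsizes of order $1/k$, averaged iterates, or the original algorithm of [16] with its descent test. We also leave open whether a random starting point can replace persistent noise in this generality.
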